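\documentclass[11pt]{scrartcl}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mB}{\mathsf{B}}
\newcommand{\mC}{\mathsf{C}}
\newcommand{\mD}{\mathsf{D}}
\newcommand{\mR}{\mathsf{R}}
\newcommand{\mS}{\mathsf{S}}
\newcommand{\Id}{\textup{Id}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}

\begin{document}

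\begin{center}
{\LARGE Convergence alone forces self-contractedness\smallskip\\ of stationary first-order methods}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.} We consider all first-order methods with constant coefficients that access each term of a sum of convex functions once per iteration, through its gradient or its proximal map. Suppose that at most one term is nonsmooth. We prove that if such a method converges on every solvable problem in $\R^d$, then it generates self-contracted sequences in $\R^{d+1}$: one records a position and a number comparable to the current step length, once every $N$ iterations, with $N$ independent of the problem. It follows that convergence is \emph{equivalent} to a data-independent bound on the length of the iterates, and to last-iterate $O(1/k)$ rates for the steps and the values. No Lyapunov function, descent property or nonexpansiveness is assumed. With two nonsmooth terms and $d\ge2$, no such method has a data-independent length bound.

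\section{Introduction}

A sequence is \emph{self-contracted} if, until it reaches any given term, it never moves away from that term. The notion was introduced for curves in~\cite{DLS}. Its usefulness comes from a geometric fact, rooted in the work of Manselli and Pucci~\cite{MP} and proved in~\cite{DDDL} (see also~\cite{LMV}): in $\R^d$, the length of such a sequence is at most a dimensional constant times its diameter.\smallskip

B\"ohm and Daniilidis~\cite{BD} showed that the proximal-gradient method with stepsizes up to $1/L$ is self-contracted, and deduced the same for alternating and averaged projections. Gradient descent was treated independently in~\cite{GBR}. For these algorithms the length of the iterates is therefore bounded by a multiple of the initial distance to the solutions, and the multiple does not depend on the functions or sets involved. The usual route to finite length, the Kurdyka--\L ojasiewicz inequality~\cite{ABS}, does not give this. Indeed, that inequality can fail for smooth convex functions~\cite{BDLM}.\smallskip

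Which algorithms behave in this way? The proof in~\cite{BD} rests on the fact that each step moves closer to every point with a lower objective value than the new iterate. Momentum and overrelaxation destroy this property, and~\cite{BD} ends by suggesting that a relaxed form of self-contractedness may be relevant to accelerated methods. One would expect some hypothesis beyond convergence to be needed, since the Tikhonov path~\cite{BP} and the Nesterov flow~\cite{Ryu} can converge along curves of infinite length.\smallskip

We answer the question for \emph{stationary methods}, the standard model of first-order algorithms with constant coefficients~\cite{LRP,UBGT}. It includes the heavy ball method, Nesterov's method with fixed momentum, their proximal versions, and the Douglas--Rachford and Davis--Yin splittings, and it allows any finite amount of memory. The answer depends only on the number of nonsmooth terms. If there is at most one, then \emph{every} method that converges on all solvable problems is self-contracted, after adding one coordinate and sampling at a fixed period (Theorem~\ref{thm:main}). It then satisfies a universal length bound and last-iterate $O(1/k)$ estimates (Theorem~\ref{thm:equiv}), and it remains convergent when its coefficients are perturbed (Corollary~\ref{cor:open}). If there are two or more, then \emph{no} method has a universal length bound, even in the plane (Theorem~\ref{thm:two}).\smallskip

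The main step is a converse Lyapunov theorem: for every convergent method, the same function, a multiple of the objective plus the squared step length, decreases within a bounded number of iterations. We prove it by rescaling orbits so that the current step has length one, and passing to the limit. The difficulty is that the limit problems need not have minimizers, so the hypothesis says nothing about them. We overcome this by induction on the dimension. Where the decrease fails, the subgradients must vary in every direction. On a problem without minimizers this can happen only boundedly often at each scale, and a count of upcrossings then rules out unbounded steps.\smallskip

Functions that decrease only after several steps are a familiar tool in stability theory~\cite{AP,GGLW}, and the passage from convergence to uniform convergence by compactness is classical for products of matrices~\cite{BW}. For first-order methods, \cite{UBGT} characterizes the existence of quadratic Lyapunov inequalities of a prescribed form, and~\cite{GDT} searches for cycles that exclude convergence. The closest converse result known to us is that of Kharitenko and Scherer~\cite{KS}: for a stable linear system in feedback with a slope-restricted nonlinearity, a Zames--Falb multiplier exists if the gain is bounded uniformly over all nonlinearities and all dimensions. Our hypothesis concerns a single dimension and contains no uniformity, and we do not assume strong convexity. In exchange, our constants are not explicit and may depend on the dimension.

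\section{Preliminaries}

The space $\R^d$ and its powers carry the Euclidean norm, and $d_S$ is the distance to a set $S$. Real matrices act blockwise on tuples of vectors of $\R^d$.

\begin{definition}[self-contracted sequence]
A sequence $\{\gamma_k\}_{k\in\N}$ is \emph{self-contracted} if $\norm{\gamma_l-\gamma_k}\le\norm{\gamma_l-\gamma_j}$ whenever $j\le k\le l$.
\end{definition}

By~\cite[Theorem~3.3]{DDDL}, there is a constant $C_d$ such that every self-contracted sequence in $\R^d$ satisfies
\begin{equation}\label{eq:DDDL}
\sum_{k\ge0}\norm{\gamma_{k+1}-\gamma_k}\le C_d\,\diam\{\gamma_k:k\in\N\}.
\end{equation}

Let $\mathcal F_\infty$ be the class of proper, lower semicontinuous convex functions, and for $0<L<\infty$ let $\mathcal F_L$ be the class of convex functions with $L$-Lipschitz gradient. A function $f\in\mathcal F_\infty$ belongs to $\mathcal F_L$ if and only if its conjugate $f^*$ is $1/L$-strongly convex, and in that case
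\begin{equation}\label{eq:smooth}
\frac1{2L}\norm{\nabla f(x)-\nabla f(y)}^2\le f(x)-f(y)-\ip{\nabla f(y)}{x-y}\le\frac L2\norm{x-y}^2,
\end{equation}
see~\cite[Theorem~18.15]{BC}. Fix $L_1,\dots,L_m\in(0,\infty]$. A \emph{problem} is a choice of functions $f_i\in\mathcal F_{L_i}$ in
\[
\min_{x\in\R^d}\ F(x):=f_1(x)+\dots+f_m(x).
\]
It is \emph{solvable} if $0\in\sum_i\partial f_i(x)$ for some $x$. When at most one $L_i$ is infinite, this means that $F$ has a minimizer.

\begin{algo}[Stationary method]\label{alg:stationary}
Fix real matrices $\mA,\mB,\mC,\mD$ of sizes $n\times n$, $n\times m$, $m\times n$ and $m\times m$. Starting from a state $\xi_0\in(\R^d)^n$, define
\[
(\forall k\ge0)\quad\left\lfloor\begin{array}{l}
y_k=\mC\xi_k+\mD u_k,\qquad u_k^i\in\partial f_i(y_k^i)\quad(i=1,\dots,m),\smallskip\\
\xi_{k+1}=\mA\xi_k+\mB u_k.
\end{array}\right.
\]
\end{algo}

A \emph{method} consists of these matrices and the numbers $L_i$, and $\{\xi_k\}$ is called an \emph{orbit}. We always assume the following.
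\begin{enumerate}
\item[(H1)] After a reordering of the functions, $\mD$ is lower triangular. Moreover $\mD_{ii}\le0$, with strict inequality if $L_i=\infty$.
\item[(H2)] The map $(\xi,u)\mapsto(\mC\xi+\mD u,u)$ is a bijection from $\{(\xi,u)\in\R^n\times\R^m:\xi=\mA\xi+\mB u\}$ onto $\{(y,u):y^1=\dots=y^m,\ \sum_iu^i=0\}$.
\end{enumerate}
These are the conditions of~\cite[Section~2]{UBGT} for a representation without redundant states. By (H1), the pairs $(y^i_k,u^i_k)$ are uniquely determined, one after the other, by a gradient or a proximal evaluation. Hence $y_k$, $u_k$ and $\xi_{k+1}=T(\xi_k)$ are Lipschitz functions of $\xi_k$, with constants independent of the problem. Condition (H2) says that fixed points of $T$ correspond to primal-dual solutions. In particular, a problem is solvable if and only if $\Fix T\ne\emptyset$.\smallskip

Along an orbit we write
\[
x_k=y^m_k,\quad v_k=(u_k^1,\dots,u_k^{m-1}),\quad g_k=\sum_{i=1}^mu^i_k,\quad\delta_k=\xi_{k+1}-\xi_k,\quad s_k=\norm{\delta_k}.
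\]
By (H2), the linear map $(\xi,u)\mapsto(x,v,\delta)$ of $\R^{n+m}$ is injective, hence invertible. The quantities $g$ and $y^i-x$ vanish when $\delta=0$, so they are linear functions of $\delta$. Thus there are $t,w\in\R^n$ and matrices $\mR,\mS$, determined by the method, such that
\begin{equation}\label{eq:coord}
\xi=tx+\mR v+\mS\delta,\qquad g=-w^\top\delta
\end{equation}
identically in $(\xi,u)$. It follows that $\ker(\mA-\Id)=\R t$, $\mC t=\mathbf 1$, $w^\top\mA=w^\top$ and $w^\top\mB=-\mathbf 1^\top$, where $\mathbf 1=(1,\dots,1)^\top$. We also obtain
\begin{equation}\label{eq:basic}
s_{k+1}+\norm{y_{k+1}-y_k}+\norm{u_{k+1}-u_k}+\norm{g_k}+\max_i\norm{y^i_k-x_k}\le Cs_k.
\end{equation}
Here and below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they do not depend on the problem, the orbit or the indices.

\begin{definition}
A method is \emph{convergent in dimension $d$} if every orbit of every solvable problem on $\R^d$ converges. It is \emph{asymptotically regular in dimension $d$} if $s_k\to0$ along every such orbit.
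\end{definition}

The limit of an orbit is a fixed point, so for a convergent method all the $y^i_k$ tend to one minimizer. Both properties pass to lower dimensions: let the functions ignore the extra coordinates, and pad the states with zeros.

\begin{lemma}[Effective stepsize]\label{lem:eta}
If a method is asymptotically regular in some dimension $d\ge1$, then $w^\top t>0$, and $\mA^k\to tw^\top/(w^\top t)$ at a geometric rate.
\end{lemma}
\begin{proof}
Taking all $f_i=0$ gives $\mA^k(\mA-\Id)\to0$. So the eigenvalue $1$ has no nontrivial Jordan block, and all other eigenvalues lie in the open unit disc. Hence $1$ is a simple eigenvalue, with right and left eigenvectors $t$ and $w$. This gives $w^\top t\ne0$ and the limit. For $f_i=\frac\varepsilon2\norm{\cdot}^2$ with small $\varepsilon>0$ we have $T=\mA+\varepsilon\mB(\Id-\varepsilon\mD)^{-1}\mC$. This matrix has the eigenvalue
\begin{equation}\label{eq:eigen}
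1+\varepsilon\,\frac{w^\top\mB\mC t}{w^\top t}+O(\varepsilon^2)=1-\frac{m\varepsilon}{w^\top t}+O(\varepsilon^2),
\end{equation}
whose modulus cannot exceed $1$.
\end{proof}

Whenever $w^\top t>0$, we put $\eta=1/(w^\top t)$ and define the \emph{position}
\[
z_k=\eta\,w^\top\xi_k\in\R^d,\qquad\text{so that}\qquad z_{k+1}=z_k-\eta g_k.
\]
For the proximal-gradient and Douglas--Rachford methods, $z_k=\xi_k$. For the heavy ball method, $z_k$ is the auxiliary sequence used in~\cite{GFJ}.

\section{Convergent methods generate self-contracted iterates}\label{sec:main}

Throughout this section $L_1,\dots,L_{m-1}$ are finite, while $L_m$ may be finite or infinite. We write $\sigma_k=\sup_{l\ge k}s_l$.

\begin{theorem}[Main result]\label{thm:main}
Let a stationary method be convergent, or merely asymptotically regular, in dimension $d$. Then there are $N\ge1$ and $K\ge1$, depending only on the method and on $d$, with the following property. For every orbit of every problem on $\R^d$, solvable or not, we have $s_k\le\sigma_k\le Ks_k$, and the points $\gamma_k=(z_k,K\sigma_k)\in\R^{d+1}$ satisfy
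\begin{equation}\label{eq:main}
\norm{\gamma_l-\gamma_k}^2+\sigma_j^2\le\norm{\gamma_l-\gamma_j}^2\qquad\text{whenever } j+N\le k\le l.
\end{equation}
In particular, $\{\gamma_{Nk}\}_{k\in\N}$ is self-contracted.
\end{theorem}

The extra coordinate cannot be omitted, see Example~\ref{ex:overshoot}. We first derive~\eqref{eq:main} from an energy inequality, and then show that asymptotic regularity forces that inequality.

In the proofs we take $\eta=1$. This is achieved by multiplying $f_i$ and $L_i$ by $\eta$ and dividing $\mB$ and $\mD$ by $\eta$, which leaves $\xi_k$, $y_k$ and $z_k$ unchanged. Set
\[
F_k=F(x_k),\qquad\Sigma_j^k=\sum_{q=j}^ks_q^2.
\]
The vector $u^m_k+\sum_{i<m}\nabla f_i(x_k)$ is a subgradient of $F$ at $x_k$, and by~\eqref{eq:basic} its norm is at most $Cs_k$. Therefore
\begin{equation}\label{eq:slope}
F_k\le F(x)+Cs_k\norm{x-x_k}\quad\forall x\in\R^d,\qquad\text{and}\qquad|F_{k+1}-F_k|\le Cs_k^2.
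\end{equation}

\subsection{From an energy inequality to self-contractedness}\label{sub:energy}

In this subsection we assume only $w^\top t=1$, and no constant depends on $d$. For $x\in\R^d$ put
\[
Z(x)=x+w^\top\mR\,\big(\nabla f_1(x),\dots,\nabla f_{m-1}(x)\big).
\]
By~\eqref{eq:coord} and~\eqref{eq:basic},
\begin{equation}\label{eq:z}
\norm{z_k-x_k-w^\top\mR v_k}\le Cs_k,\qquad\norm{z_k-Z(x_k)}\le Cs_k.
\end{equation}
For Douglas--Rachford splitting, $Z(x)$ is the comparison state used in~\cite{LH}. The first lemma says that the proximal-gradient inequality behind~\cite{BD} holds for every method, up to an error of order $s_k^2$.

\begin{lemma}[Comparison inequality]\label{lem:compare}
For every $\bar x\in\R^d$,
\[
F_k+\tfrac12\norm{z_{k+1}-Z(\bar x)}^2\le F(\bar x)+\tfrac12\norm{z_k-Z(\bar x)}^2+Cs_k^2.
\]
\end{lemma}
\begin{proof}
Let $\bar v=(\nabla f_i(\bar x))_{i<m}$. For $i<m$, apply the lower bound in~\eqref{eq:smooth} to $(\bar x,y^i_k)$ and the upper bound to $(x_k,y^i_k)$, and subtract. Summing over $i<m$ and adding the subgradient inequality for $f_m$ gives
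\[
F(\bar x)-F_k\ge\ip{g_k}{\bar x-x_k}+c\norm{\bar v-v_k}^2-Cs_k^2.
\]
On the other hand, by~\eqref{eq:z},
\begin{align*}
\tfrac12\norm{z_{k+1}-Z(\bar x)}^2-\tfrac12\norm{z_k-Z(\bar x)}^2&=\ip{g_k}{Z(\bar x)-z_k}+\tfrac12\norm{g_k}^2\\
&\le\ip{g_k}{\bar x-x_k}+Cs_k\norm{\bar v-v_k}+Cs_k^2.
\end{align*}
Young's inequality completes the proof.
\end{proof}

Given $\kappa>0$, we say that a pair of indices $(j,k)$ with $j\le k$ satisfies the \emph{energy inequality} if
\begin{equation}\label{eq:E}
F_k+\kappa\,\Sigma_j^k\le F_j+\kappa^{-1}s_j^2.\tag{$E_\kappa$}
\end{equation}
Along the gradient flow of a convex function, the value is a convex function of time, and so the speed cannot increase. The next proof is an approximate version of this argument.

\begin{lemma}[Bounded growth of the steps]\label{lem:growth}
For every $\kappa>0$ there is $M\ge1$ such that, if $a\le b$ and \eqref{eq:E} holds for all pairs $(j,b)$ with $a\le j\le b$, then $s_b\le Ms_a$.
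\end{lemma}
\begin{proof}
Let $1\le r\le b-a$ and $j=b-r$. Sum Lemma~\ref{lem:compare} over $j\le k<b$, once with $\bar x=x_j$ and once with $\bar x=x_b$, and add the results:
\[
2\sum_{k=j}^{b-1}F_k+\ip{z_b-z_j}{z_j-Z(x_j)+z_b-Z(x_b)}\le r(F_j+F_b)+C\Sigma_j^b.
\]
By~\eqref{eq:basic} and the Cauchy--Schwarz inequality, $\norm{z_b-z_j}$ and $\norm{x_b-x_j}$ are at most $C(r\Sigma_j^b)^{1/2}$. Using~\eqref{eq:z} we get
\[
2\sum_{k=j}^{b-1}(F_k-F_b)\le r(F_j-F_b)+C\sqrt r\,\Sigma_j^b.
\]
Put $h_r=F_{b-r}-F_b+\kappa^{-1}s_{b-r}^2$ and $H_r=h_1+\dots+h_r$. By hypothesis $h_r\ge\kappa\Sigma_{b-r}^b$, and so
\[
2H_r\le(r+C\sqrt r)\,h_r.
\]
Hence $H_{r-1}=H_r-h_r\le H_r\exp(-2/(r+C\sqrt r))$ for $r\ge2$. Since $\sum_{q=2}^r2/(q+C\sqrt q)=2\log r+O(1)$, it follows that
\[
\kappa s_b^2\le H_1\le CH_r/r^2\le Ch_r/r.
\]
Finally, \eqref{eq:slope} gives $h_r\le Cs_j(r\Sigma_j^b)^{1/2}\le Cs_j(rh_r)^{1/2}$, that is, $h_r\le Crs_j^2$. Now take $r=b-a$.
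\end{proof}

\begin{proposition}\label{prop:contract}
Suppose that an orbit satisfies~\eqref{eq:E} for all pairs of indices. Then the conclusion of Theorem~\ref{thm:main} holds for it, with constants depending only on the method and $\kappa$. Moreover, for $j\le k$,
\begin{equation}\label{eq:fejer}
\norm{\bar z-z_k}^2+c\,(k-j)^2\sigma_k^2\le\norm{\bar z-z_j}^2+C\sigma_j^2,
\end{equation}
both for $\bar z=z_l$ with $l\ge k$ and for $\bar z=Z(x^*)$ with $x^*\in\argmin F$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:growth} gives $\sigma_k\le Ms_k$. We claim that for $j\le q<k$,
\[
\tfrac12\norm{z_{q+1}-\bar z}^2-\tfrac12\norm{z_q-\bar z}^2\le Cs_q^2-\kappa\Sigma_q^{k-1}.
\]
If $\bar z=Z(x^*)$, this follows from Lemma~\ref{lem:compare}, the bound $F(x^*)\le F_k$, and \eqref{eq:E} for $(q,k)$. If $\bar z=z_l$, use Lemma~\ref{lem:compare} with $\bar x=x_l$ and \eqref{eq:E} for $(q,l)$. Replacing $Z(x_l)$ by $z_l$ costs at most $Cs_qs_l\le\kappa s_l^2+Cs_q^2$, and $\Sigma_q^l\ge\Sigma_q^{k-1}+s_l^2$. This proves the claim.

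Summing over $q$, the right-hand sides add up to $\sum_{q=j}^{k-1}\big(C-\kappa(q-j+1)\big)s_q^2$. The coefficient of $s_q^2$ is at most $-\frac\kappa2(q-j+1)$, except for at most $2C/\kappa$ indices, where it exceeds this value by at most $C$. Since $\sigma_k/M\le s_q\le\sigma_j$, we obtain~\eqref{eq:fejer}.

With $c,C$ as in~\eqref{eq:fejer}, choose $N$ and $K\ge M$ such that $cN^2$ and $K^2$ are at least $2(C+1)$. Let $j+N\le k\le l$. As $\sigma_j\ge\sigma_k\ge\sigma_l$, we have $(\sigma_j-\sigma_l)^2-(\sigma_k-\sigma_l)^2\ge(\sigma_j-\sigma_k)^2$. Therefore
\[
\norm{\gamma_l-\gamma_j}^2-\norm{\gamma_l-\gamma_k}^2\ge2(C+1)\big(\sigma_k^2+(\sigma_j-\sigma_k)^2\big)-C\sigma_j^2\ge\sigma_j^2.\qedhere
\]
\end{proof}

The energy inequality can be checked on windows of bounded length. Put $V_k=\eta F_k+s_k^2$ (recall that $\eta=1$ in the proofs), and call an index $k$ \emph{$N$-regular} if
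\[
V_{k+r}\le V_k-\tfrac12s_k^2\qquad\text{for some } r\in\{1,\dots,N\}.
\]
If $s_k=0$, then $\xi_k$ is a fixed point and $k$ is $N$-regular.

\begin{lemma}[Regular indices]\label{lem:regular}
Fix $N$, and let $I$ be the set of indices of an orbit that are not $N$-regular. With constants depending only on the method and $N$, for all $j\le k$,
\begin{equation}\label{eq:weak}
F_k+c\,\Sigma_j^k\le F_j+C\max_{j\le q\le k}s_q^2+C\sum_{q\in I\cap[j,k)}s_q^2,
\end{equation}
and $s_k\le Ms_j$ if $I\cap[j,k)=\emptyset$. In particular, if $I=\emptyset$, then \eqref{eq:E} holds for all pairs, with $\kappa$ depending only on the method and $N$.
\end{lemma}
\begin{proof}
By~\eqref{eq:basic} and~\eqref{eq:slope},
\begin{equation}\label{eq:window}
s_{a'}\le Cs_a\quad\text{and}\quad V_{a'}+\Sigma_a^{a'}\le F_a+Cs_a^2\qquad\text{if } a\le a'\le a+N.
\end{equation}
Define checkpoints starting from $k_0=j$. If $k_p\notin I$, let $k_{p+1}=k_p+r$ with $r$ as in the definition of regularity. Otherwise let $k_{p+1}=k_p+1$. For some $c\le1$,
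\[
V_{k_{p+1}}+c\,\Sigma_{k_p}^{k_{p+1}-1}\le V_{k_p}+Cs_{k_p}^2\mathbf 1_{\{k_p\in I\}}.
\]
Let $b$ be the last checkpoint not exceeding $k$, and let $j\le a\le b$. Sum the last inequality from the first checkpoint $a'\ge a$ up to $b$, and use~\eqref{eq:window}:
\[
F_b+c\,\Sigma_a^b\le F_a+Cs_a^2+C\sum_{q\in I\cap[a,b)}s_q^2.
\]
Taking $a=j$ and applying~\eqref{eq:window} between $b$ and $k$ proves~\eqref{eq:weak}. If $I\cap[j,k)=\emptyset$, the last sum vanishes for every $a\in[j,b]$. Lemma~\ref{lem:growth} then gives $s_b\le Cs_j$, and $s_k\le Cs_b$ by~\eqref{eq:window}.
\end{proof}

\subsection{Convergence forces the energy inequality}

We say that an orbit \emph{descends} if $\liminf_kV_k\le V_0-s_0^2$, that is, $\liminf_kV_k\le F_0$.

\begin{proposition}[Converse Lyapunov theorem]\label{prop:converse}
Let the method be asymptotically regular in dimension $d$. Then every orbit of every problem on $\R^d$ descends, and there is $N$ such that all indices of all these orbits are $N$-regular.
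\end{proposition}

The proof requires two more lemmas.

\begin{lemma}[Criteria for descent]\label{lem:descend}
An orbit descends if $s_k\to0$. It also descends if $\{s_k\}$ is bounded and $F_k+c\,\Sigma_0^k$ is bounded above for some $c>0$.
\end{lemma}
\begin{proof}
Suppose that $s_k\to0$ and $\liminf V_k>F_0$. By Lemma~\ref{lem:compare}, $\norm{z_k-Z(x_0)}^2$ eventually decreases by a fixed positive amount at each step, which is absurd. Under the second hypothesis, either $\sum s_k^2<\infty$ and the first case applies, or $V_k\to-\infty$.
\end{proof}

Stationary methods commute with translations, tilts and dilations. Precisely, let $a\in\R^d$ and $\lambda>0$, let $b^1,\dots,b^m\in\R^d$ have sum zero, and let $\pi_i\in\R$. By~\eqref{eq:coord}, the functions
\[
x\mapsto\lambda^{-2}\big(f_i(a+\lambda x)-\lambda\ip{b^i}{x}\big)-\pi_i
\]
form a problem with the orbit $\lambda^{-1}\big(\xi_k-ta-\mR(b^1,\dots,b^{m-1})\big)$. Its query points are $(y^i_k-a)/\lambda$ and its subgradients are $(u^i_k-b^i)/\lambda$. Both $s_k^2$ and $V_k-V_j$ are divided by $\lambda^2$, so regularity of indices is preserved. We can therefore \emph{normalize} an orbit at any index with a nonzero step: we renumber so that this index is $0$, and arrange that
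\[
x_0=0,\qquad v_0=0,\qquad s_0=1,\qquad f_i(y^i_0)=0\quad(i=1,\dots,m).
\]

\begin{lemma}[Compactness]\label{lem:compact}
Every sequence of normalized orbits, of possibly different problems on $\R^d$, has a subsequence along which $(\xi_k,y_k,u_k,F_k)$ converges, for each $k\ge0$, to the corresponding data of an orbit of some problem. If the $\nu$-th orbit is defined for $k\ge-\nu$ and the steps with negative index are uniformly bounded, the same holds for all $k\in\mathbb Z$.
\end{lemma}
\begin{proof}
By~\eqref{eq:coord} and~\eqref{eq:basic}, the vectors $\xi_k,y_k,u_k$ are bounded for each fixed $k$. So are the values $f_i(y^i_k)$, by the two subgradient inequalities between $y^i_0$ and $y^i_k$. Pass to a diagonal subsequence along which all these quantities converge. If $L_i<\infty$, the Arzel\`a--Ascoli theorem lets us assume that $f_i$ and $\nabla f_i$ converge locally uniformly. If $L_m=\infty$, let $\varphi_k$ be the limit of $f_m(x_k)$, and use the limit data to define
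\[
f_m=\sup_k\big\{\varphi_k+\ip{u^m_k}{\cdot-x_k}\big\}.
\]
The subgradient inequalities pass to the limit, so $f_m(x_k)=\varphi_k$ and $u^m_k\in\partial f_m(x_k)$. The linear equations of Algorithm~\ref{alg:stationary} also pass to the limit.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
We use induction on $d$, the case $d=0$ being trivial. Let $d\ge1$. The method is asymptotically regular in dimension $d-1$, so we may assume the conclusion there.\medskip

\noindent\textit{Step 1: flat orbits descend.} Call an orbit \emph{flat} if there is a unit vector $e$ such that $\alpha_i=\ip{u^i_k}{e}$ is independent of $k$, for every $i$. Denote by $x'$ the projection of $x$ onto $e^\perp$, and put $x''=\ip xe$. The function $p\mapsto f_i^*(p+\alpha_ie)$ on $e^\perp$ is proper, lower semicontinuous and $1/L_i$-strongly convex (convex, if $L_i=\infty$). It has the subgradient $(y^i_k)'$ at $(u^i_k)'$. Its conjugate $\tilde f_i$ therefore belongs to $\mathcal F_{L_i}$ and satisfies
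\[
(u^i_k)'\in\partial\tilde f_i\big((y^i_k)'\big),\qquad\tilde f_i\big((y^i_k)'\big)=f_i(y^i_k)-\alpha_i(y^i_k)''.
\]
Thus $\{\xi_k'\}$ is an orbit of a problem in dimension $d-1$. Let $\tilde F_k$ be its values, and let $\alpha=\sum_i\alpha_i$. Applying~\eqref{eq:smooth} to $f_i$ and $\tilde f_i$ for $i<m$, we find
\[
|F_k-\tilde F_k-\alpha x_k''|\le Cs_k^2.
\]
By the induction hypothesis and Lemma~\ref{lem:regular}, $\norm{\delta_k'}$ is bounded and $\tilde F_k+\kappa\sum_{q\le k}\norm{\delta_q'}^2$ is bounded above. Since $u_k''$ is constant, $\delta_k''=\mA^k\delta_0''$ and $y_{k+1}''-y_k''=\mC\delta_k''$. By Lemma~\ref{lem:eta}, $\delta_k''$ converges geometrically to $tw^\top\delta_0''=-\alpha t$. As $\mC t=\mathbf 1$, this yields
\[
\alpha x_k''=-\alpha^2k+O(1),\qquad\sum_{q\le k}\norm{\delta_q''}^2=\alpha^2\norm t^2k+O(1).
\]
Since $s_k^2=\norm{\delta_k'}^2+\norm{\delta_k''}^2$, the second criterion of Lemma~\ref{lem:descend} applies.\medskip

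\noindent\textit{Step 2: at an irregular index the subgradients vary in every direction.} We claim that there are $N$ and $\varepsilon>0$ such that, if an index $k$ of any orbit is not $N$-regular, then for every unit vector $e$,
\begin{equation}\label{eq:spread}
|\ip{u^i_{k+r}-u^i_k}{e}|\ge\varepsilon s_k\qquad\text{for some } i\le m,\ 1\le r\le N.
\end{equation}
Otherwise, take a counterexample with $N=\nu$ and $\varepsilon=1/\nu$ for each $\nu$, and normalize it at the index in question. We may assume that the unit vectors converge. Lemma~\ref{lem:compact} gives a flat orbit with $V_r\ge V_0-\frac12=F_0+\frac12$ for all $r\ge1$, contrary to Step~1.

Fix these $N$ and $\varepsilon$. In Steps~3 and~4 we also fix an orbit of a problem \emph{without minimizers}, and let $I$ be its set of indices that are not $N$-regular.\medskip

\noindent\textit{Step 3: each scale contains boundedly many irregular indices.} We claim that
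\begin{equation}\label{eq:count}
\#I_S\le C\quad\text{for all } S>0,\qquad\text{where } I_S=\{k\in I:S\le s_k\le2S\}.
\end{equation}
The closed convex set $\{F\le F_0\}$ is unbounded, so it contains a ray, with unit direction $e_0$. For any indices $k_1,\dots,k_m$, the vector $\sum_iu^i_{k_i}$ is the slope of an affine minorant of $F$. Hence
\[
\Big\langle\sum_iu^i_{k_i},e_0\Big\rangle\le0.
\]
In particular, $\tau_k=\ip{z_k}{e_0}$ is nondecreasing. Let $k\in I_S$, take $i,r$ from~\eqref{eq:spread} with $e=e_0$, and put $\Delta=u^i_{k+r}-u^i_k$. Both $g_k+\Delta$ and $g_{k+r}-\Delta$ are slopes of the above kind. So one of $\ip{g_k}{e_0}$ and $\ip{g_{k+r}}{e_0}$ is at most $-\varepsilon S$, and
\begin{equation}\label{eq:progress}
\tau_{k+N+1}\ge\tau_k+\varepsilon S\qquad\forall k\in I_S.
\end{equation}

For $k\in I_S$, the vector $S^{-1}(g_k,u_{k+1}-u_k,\dots,u_{k+N}-u_k)$ lies in a fixed ball, by~\eqref{eq:basic}. Partition this ball into finitely many sets of diameter at most $\varepsilon/4$. This divides $I_S$ into boundedly many classes. Let $k<l$ belong to the same class. For any $k_i\in[k,k+N]$ and $l_i\in[l,l+N]$, the monotonicity of $\partial f_m$ and~\eqref{eq:smooth} give
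\[
\sum_{i\le m}\ip{u^i_{l_i}-u^i_{k_i}}{y^i_{l_i}-y^i_{k_i}}\ge\sum_{i<m}L_i^{-1}\norm{u^i_{l_i}-u^i_{k_i}}^2.
\]
By~\eqref{eq:basic}, we have $y^i_{l_i}-y^i_{k_i}=x_l-x_k+O(S)$ and $u^i_{l_i}-u^i_{k_i}=u^i_l-u^i_k+O(S)$, and also $\norm{u^m_l-u^m_k}\le C\norm{v_l-v_k}+CS$. Young's inequality then yields
\begin{equation}\label{eq:mono}
\ip{G}{x_l-x_k}\ge c\norm{v_l-v_k}^2-CS^2,\qquad G:=\sum_i\big(u^i_{l_i}-u^i_{k_i}\big).
\end{equation}
Write $x_l-x_k=\norm{x_l-x_k}\,e$ with $\norm e=1$, and take $i,r$ from~\eqref{eq:spread} for $k$ and $e$. Start with all of $k_1,\dots,k_m$ equal to $k$ and all of $l_1,\dots,l_m$ equal to $l$, and change one of them. If the inner product in~\eqref{eq:spread} is positive, set $k_i=k+r$; otherwise set $l_i=l+r$. Then, respectively,
\[
G=g_l-g_k-(u^i_{k+r}-u^i_k)\qquad\text{or}\qquad G=g_l-g_k+(u^i_{l+r}-u^i_l).
\]
Since $k$ and $l$ are in the same class, $\ip Ge\le-\varepsilon S/2$ in both cases. Now~\eqref{eq:mono} gives $\norm{x_l-x_k}+\norm{v_l-v_k}\le CS$, and so $\tau_l-\tau_k\le CS$ by~\eqref{eq:z}. In view of~\eqref{eq:progress} and the monotonicity of $\tau$, each class has boundedly many elements. This proves~\eqref{eq:count}.

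Summing over dyadic scales, we can now simplify~\eqref{eq:weak} to
\begin{equation}\label{eq:max}
F_k+c\,\Sigma_j^k\le F_j+C\max_{j\le q\le k}s_q^2\qquad\forall j\le k.
\end{equation}

\noindent\textit{Step 4: the steps are bounded.} Suppose that they are not. Then all $s_k$ are positive. For $\alpha>0$ and $\lambda>1$, let $U(\alpha,\lambda)$ be the number of upcrossings of $[\alpha,\lambda\alpha]$. This is the supremum of the number of pairs $a_1<b_1<a_2<b_2<\dots$ with $s_{a_p}\le\alpha$ and $s_{b_p}\ge\lambda\alpha$. After shrinking the pairs, we may always assume that $\alpha<s_k<\lambda\alpha$ for $a_p<k<b_p$. Then $s_{a_p}\ge\alpha/C$ by~\eqref{eq:basic}.

If $\lambda$ exceeds the constant $M$ of Lemma~\ref{lem:regular}, every interval $[a_p,b_p)$ contains some $k\in I$, and $\alpha/C\le s_k\le\lambda\alpha$. By~\eqref{eq:count}, $U(\lambda)=\sup_\alpha U(\alpha,\lambda)$ is then finite. It is a positive integer, because the steps are unbounded, and it is nonincreasing in $\lambda$. So there is $\lambda_0>M$ such that $U(\lambda)=U(\lambda_0)$ for all $\lambda\ge\lambda_0$. In the rest of this step, constants may depend on $\lambda_0$ but not on $\lambda$.

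Let $\lambda\ge\lambda_0$. Choose $\alpha$ and a family of $U(\lambda_0)$ upcrossings of $[\alpha,\lambda\alpha]$, and let $(a,b)$ be one of them. We claim that
\begin{equation}\label{eq:almost}
s_j\le\lambda_0s_k\qquad\text{for } a\le j\le k\le b.
\end{equation}
If this fails, then $a<j<k<b$, because $s_a$ and $s_b$ are the smallest and largest steps on $[a,b]$. Thus $\alpha<s_k<\lambda_0s_k<s_j<\lambda\alpha$. Replacing $(a,b)$ by the two pairs $(a,j)$ and $(k,b)$ gives $U(\lambda_0)+1$ upcrossings of $[s_k,\lambda_0s_k]$, which is impossible.

By~\eqref{eq:max} and~\eqref{eq:almost}, there is a constant $C'$ such that
\[
F_k+c\,\Sigma_j^k\le F_j+C's_k^2\qquad\text{for } a\le j\le k\le b.
\]
Fix an integer $R\ge8\lambda_0^2C'/c$. Suppose that $a+R\le k\le b$ and $s_k\le2s_{k-R}$. By~\eqref{eq:almost}, $s_q\ge s_k/(2\lambda_0)$ for $k-R\le q\le k$. Hence $C's_k^2\le4\lambda_0^2C's_j^2$ if $k-R\le j\le k$, and $C's_k^2\le\frac c2\Sigma_j^k$ if $j<k-R$. So~\eqref{eq:E} holds for all pairs $(j,k)$ with $a\le j\le k$, with $\kappa$ independent of $\lambda$. Lemma~\ref{lem:growth} gives $s_k\le M'\alpha$ for a constant $M'\ge1$. We have shown that
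\begin{equation}\label{eq:double}
s_k>2s_{k-R}\qquad\text{whenever } a+R\le k\le b\ \text{ and }\ s_k>M'\alpha.
\end{equation}

By~\eqref{eq:basic}, $s_k\ge C^{-(b-k)}\lambda\alpha$ for $a\le k\le b$. Given $\nu$, we can therefore take $\lambda$ so large that $b-a>2\nu+R$ and \eqref{eq:double} applies to all $k\in[b-2\nu,b]$. Normalize the orbit at $b-\nu$. The steps with new index in $[-\nu,0]$ are at most $\lambda_0$, by~\eqref{eq:almost}. As $\nu\to\infty$, Lemma~\ref{lem:compact} produces a problem on $\R^d$ and a two-sided orbit with
\[
s_0=1,\qquad s_k\ge2s_{k-R}\quad\forall k\in\mathbb Z.
\]
For this orbit $\sum_{k<0}s_k<\infty$, so $\xi_k$ converges as $k\to-\infty$. The limit is a fixed point of the continuous map $T$, and thus the limit problem is solvable. But its steps are unbounded as $k\to+\infty$. This contradicts asymptotic regularity.\medskip

\noindent\textit{Step 5: conclusion.} Orbits of solvable problems descend by the first criterion of Lemma~\ref{lem:descend}. All other orbits descend by the second criterion, thanks to Step~4 and~\eqref{eq:max}. Finally, suppose that for each $\nu$ some orbit has an index that is not $\nu$-regular. Normalizing there and applying Lemma~\ref{lem:compact}, we get an orbit with $V_r\ge F_0+\frac12$ for all $r\ge1$. This orbit does not descend, a contradiction.
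\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:eta}, $w^\top t>0$. Proposition~\ref{prop:converse} and Lemma~\ref{lem:regular} give one $\kappa>0$ such that all orbits satisfy~\eqref{eq:E} for all pairs. Proposition~\ref{prop:contract} now applies.
\end{proof}

\subsection{A priori estimates}

For an orbit of a solvable problem, put $\rho=d_{\Fix T}(\xi_0)$.

\begin{theorem}\label{thm:equiv}
For a stationary method with at most one nonsmooth term, and for $d\ge1$, the following are equivalent.
\begin{enumerate}[\upshape(i)]
\item The method is asymptotically regular in dimension $d$.
\item The method is convergent in dimension $d$.
\item There is $C$ such that all orbits of all solvable problems on $\R^d$ satisfy
\[
\sum_{k\ge0}\norm{\xi_{k+1}-\xi_k}\le C\rho.
\]
\item There is $C$ such that all these orbits satisfy, for every $k$,
\[
\norm{\xi_{k+1}-\xi_k}\le\frac{C\rho}{k+1},\qquad F(x_k)-\min F\le\frac{C\rho^2}{k+1}.
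\]
\item We have $w^\top t>0$, and there is $N$ such that all indices of all orbits of all problems on $\R^d$ are $N$-regular.
\end{enumerate}
In that case, both quantities in \textup{(iv)} are $o(1/k)$ along each orbit of a solvable problem.
\end{theorem}
\begin{proof}
Clearly (iii)$\Rightarrow$(ii)$\Rightarrow$(i) and (iv)$\Rightarrow$(i). Lemma~\ref{lem:eta} and Proposition~\ref{prop:converse} give (i)$\Rightarrow$(v).

Assume (v), so that Lemma~\ref{lem:regular} and Proposition~\ref{prop:contract} apply. Let $\xi^*$ be a fixed point nearest to $\xi_0$, and $x^*$ the associated minimizer. By~\eqref{eq:coord}, $z^*:=w^\top\xi^*=Z(x^*)$. Since $T$ is Lipschitz, $\norm{z_0-z^*}+\sigma_0\le C\rho$. Then~\eqref{eq:fejer} with $j=0$ gives
\[
\norm{z_k-z^*}+(k+1)\sigma_k\le C\rho.
\]
This proves the first estimate in (iv), and shows that $\{\gamma_k\}$ has diameter at most $C\rho$. With $N$ as in~\eqref{eq:main}, the choice $k=l=j+N$ gives $\sigma_j\le\norm{\gamma_{j+N}-\gamma_j}$. Hence, by~\eqref{eq:DDDL},
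\[
\sum_{k\ge0}\sigma_k\le N\sum_{q\ge0}\sigma_{Nq}\le N\sum_{q\ge0}\norm{\gamma_{N(q+1)}-\gamma_{Nq}}\le NC_{d+1}\,C\rho,
\]
which proves (iii). Summing Lemma~\ref{lem:compare} with $\bar x=x^*$ gives $\sum_q(F_q-\min F+s_q^2)\le C\rho^2$. By~\eqref{eq:E}, $F_k\le F_q+\kappa^{-1}s_q^2$ for $q\le k$. Summing over $q\le k$ yields the second estimate in (iv).

Finally, $\{\sigma_k\}$ is nonincreasing and summable, so $s_k=o(1/k)$. As $\{x_k\}$ is bounded, \eqref{eq:slope} gives the same rate for the values.
\end{proof}

By~\eqref{eq:basic}, the length bound also holds for the query points $y_k$ and the subgradients $u_k$. No method improves on the order $1/k$ in (iv): take $\varepsilon=1/k$ in~\eqref{eq:eigen} and start at the corresponding eigenvector (compare~\cite{AS}). The constant in (iv) depends on $d$ only through the number $N$ in (v).

\begin{corollary}[Convergence is an open condition]\label{cor:open}
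Fix $d$, $n$ and $L_1,\dots,L_m$, at most one of them infinite. Among the quadruples $(\mA,\mB,\mC,\mD)$ satisfying \textup{(H1)} and \textup{(H2)}, those that are convergent in dimension $d$ form a relatively open set.
\end{corollary}
\begin{proof}
Suppose that a sequence of nonconvergent methods tends to a convergent one. The data $t,w,\mR,\mS$ depend continuously on the matrices. So, for large $\nu$, the $\nu$-th method has $w^\top t>0$ and satisfies~\eqref{eq:basic} with a constant independent of $\nu$. Since (v) fails for it, it has a normalized orbit whose index $0$ is not $\nu$-regular. The proof of Lemma~\ref{lem:compact} applies unchanged. It gives an orbit of the limit method with $s_0=1$ and $V_r\ge V_0-\frac12$ for all $r\ge1$, contrary to Proposition~\ref{prop:converse}.
\end{proof}

\subsection{Special cases: inertial methods}

Let $f_1\in\mathcal F_L$ with $L<\infty$, let $f_2\in\mathcal F_\infty$, and put $\mathcal S=\argmin(f_1+f_2)$.

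\begin{algo}[Inertial proximal-gradient method]\label{alg:inertial}
For $\alpha>0$, $\beta,\beta'\in\R$ and $p_{-1},p_0\in\R^d$, let
\[
p_{k+1}=\prox_{\alpha f_2}\Big(p_k+\beta(p_k-p_{k-1})-\alpha\nabla f_1\big(p_k+\beta'(p_k-p_{k-1})\big)\Big),\quad\forall k\ge0.
\]
\end{algo}

This is a stationary method with state $\xi_k=(p_k,p_{k-1})$ and $x_k=p_{k+1}$. Its fixed points are the pairs $(p,p)$ with $p\in\mathcal S$. For $\beta<1$ we have $\eta=\alpha/(1-\beta)$ and $z_k=p_k+\frac\beta{1-\beta}(p_k-p_{k-1})$. Theorem~\ref{thm:equiv} takes the following form.

\begin{corollary}
Let $(\alpha,\beta,\beta')$ be any parameters for which Algorithm~\ref{alg:inertial} is asymptotically regular in dimension $d$. If $\mathcal S\ne\emptyset$ and $p_{-1}=p_0$, then
\[
\sum_{k\ge0}\norm{p_{k+1}-p_k}\le C\,d_{\mathcal S}(p_0),\qquad F(p_k)-\min F\le\frac{C\,d_{\mathcal S}(p_0)^2}{k}\quad(k\ge1),
\]
where $C$ depends only on $\alpha,\beta,\beta',L$ and $d$. The same statement holds for the smooth method, with $m=1$ and no term $f_2$, on its own region of convergence.
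\end{corollary}

The hypothesis holds, for instance, if $\beta'=0$, $0\le\beta<1$ and $\alpha<2(1-\beta)/L$ (cf.~\cite{OCBP}), and if $0\le\beta'=\beta<1$ and $\alpha\le1/L$. Indeed, $F(p_k)+\theta\norm{p_k-p_{k-1}}^2$ then decreases by a positive multiple of $\norm{p_{k+1}-p_k}^2$, with $\theta=\beta/(2\alpha)$ and $\theta=\beta^2/(2\alpha)$ respectively. The corollary applies to the whole region of convergence, whether or not such a function is available.

\begin{example}[The extra coordinate is needed]\label{ex:overshoot}
Let $d=1$, $L=\alpha=1$, $\beta=\beta'=3/4$, $f_2=0$ and
\[
f_1(x)=\tfrac12\min\{x,0\}^2+\tfrac\varepsilon2\max\{x,0\}^2.
\]
Start from $p_{-1}=p_0=-1$, so that $z_0=-1$. If $\varepsilon=0$, then $z_k=3$ for all $k\ge1$. Given $N$, choose $\varepsilon>0$ so small that $z_N>2$. The only minimizer is now $0$, so $z_l\to0$, and $|z_l-z_N|>|z_l-z_0|$ for large $l$. Hence there is no $N$ for which $\{z_{Nk}\}$ is always self-contracted.
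\end{example}

\section{Splitting and Projection Algorithms}

\subsection{Two nonsmooth terms}

Douglas--Rachford splitting is well known to spiral slowly on two lines that meet at a small angle. We show that every stationary method designed for two nonsmooth terms has long orbits on this example.

\begin{theorem}\label{thm:two}
Let $L_{m-1}=L_m=\infty$, and let the method be asymptotically regular in dimension $2$. Let $f_{m-1}$ and $f_m$ be the indicator functions of two lines in $\R^2$ meeting at a small angle $\theta>0$, and let the other $f_i$ vanish. Then some orbit with $d_{\Fix T}(\xi_0)\le1$ satisfies
\[
\sum_{k\ge0}\norm{x_{k+1}-x_k}\ge c/\theta.
\]
If $k$ is large and $\theta=k^{-1/2}$, some such orbit satisfies $\norm{x_{k+1}-x_k}\ge c/\sqrt k$. Consequently, no stationary method with two or more nonsmooth terms has property \textup{(iii)} or \textup{(iv)} of Theorem~\ref{thm:equiv} in any dimension $d\ge2$.
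\end{theorem}
\begin{proof}
Let the lines for $f_m$ and $f_{m-1}$ be spanned by $(1,0)$ and $(\cos\theta,\sin\theta)$. The iteration map $T_\theta$ is linear and depends analytically on $\theta\in\R$. By (H2), the fixed space of $T_0$ has dimension two: $x$ is any point of the line, and $u^{m-1}=-u^m$ is any normal vector. By asymptotic regularity, the eigenvalue $1$ of $T_0$ has no nontrivial Jordan block. For small $|\theta|$, the eigenvalues of $T_\theta$ near $1$ therefore have a spectral projection $P_\theta$ of rank two, analytic in $\theta$ \cite[Chapter~II]{Kato}, and $(T_\theta-\Id)P_\theta=O(\theta)$. So both eigenvalues are $1+O(\theta)$.

Their product is analytic in $\theta$. It is also even, because reflection in the first axis conjugates $T_\theta$ to $T_{-\theta}$. The product is thus $1+O(\theta^2)$, and for small $\theta>0$ one eigenvalue $\mu$ satisfies
\[
|\mu-1|\le C\theta,\qquad|\mu|\ge1-C\theta^2.
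\]
Let $\xi$ be a complex unit eigenvector for $\mu$, and extend $x,y,u,v,g$ by linearity. Then $\delta=(\mu-1)\xi$ and $\norm v\le C$. Denote first coordinates in $\mathbb C^2$ by a hat. The vectors $u^m$ and $u^{m-1}$ are normal to their lines and the other $u^i$ vanish, so $|\hat g|=\norm{\hat v}=\norm v\sin\theta$. By~\eqref{eq:coord},
\[
\norm{\hat\xi}\le C\norm x+C\theta,\qquad\norm v\sin\theta=|\mu-1|\,|w^\top\hat\xi|\le C\theta\,(\norm x+\theta).
\]
Using~\eqref{eq:coord} again, $1=\norm\xi\le C(\norm x+\theta)$, and so $\norm x\ge c$. Since $x$ and $y^{m-1}$ lie on the two complexified lines,
\[
\norm x\sin\theta\le\norm{x-y^{m-1}}\le C\norm\delta=C|\mu-1|.
\]
Thus $|\mu-1|\ge c\theta$, and the complex orbit $\xi_k=\mu^k\xi$ satisfies
\[
\norm{x_{k+1}-x_k}=|\mu|^k|\mu-1|\norm x\ge c\,\theta\,(1-C\theta^2)^k.
\]
Its real and imaginary parts are orbits that start within distance $1$ of the fixed point $0$. Each of the two lower bounds holds for at least one of them.

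For the last assertion, (iii) or (iv) in dimension $d\ge2$ would imply the same property in dimension $2$, and hence asymptotic regularity there. By~\eqref{eq:basic}, this contradicts the bounds just proved.
\end{proof}

\subsection{Douglas--Rachford splitting and relaxed projections}

For $\alpha>0$ and $0<\omega\le1$, consider the relaxed Douglas--Rachford method
\begin{equation}\label{eq:DR}
\xi_{k+1}=(1-\omega)\xi_k+\omega\,(2\prox_{\alpha f_2}-\Id)(2\prox_{\alpha f_1}-\Id)(\xi_k).
\end{equation}
It is a stationary method, with $y^1=\xi-\alpha u^1$, $y^2=\xi-2\alpha u^1-\alpha u^2$ and $\delta=-2\omega\alpha(u^1+u^2)$. The map $T$ is averaged if $\omega<1$. It is also averaged if $\omega=1$ and both $L_i$ are finite, because $\Id-\prox_{\alpha f_i}$ is then the gradient of a convex function and has Lipschitz constant at most $\alpha L_i/(1+\alpha L_i)<1$. In these cases the method is convergent~\cite[Chapter~5]{BC}.

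Theorem~\ref{thm:equiv} therefore applies as soon as one of the two functions is smooth, for every stepsize and in either order. The objective is evaluated at the proximal point of the other function. For $\omega=1/2$, last-iterate $O(1/k)$ bounds on the objective with explicit constants are known for $\alpha L_1$ up to about $1.247$~\cite{DY}, and with sharp constants for $\alpha L_1\le15/7$~\cite{LH}.

For projections we obtain a complete answer. Write $P^\lambda_A=\Id+\lambda(P_A-\Id)$ for the relaxed projection onto a closed convex set $A$.

\begin{corollary}[Relaxed alternating projections]
Let $\lambda_1,\lambda_2\in(0,2]$ and $0<\omega<1$, where $\omega=1$ is also allowed if $\lambda_1,\lambda_2<2$. For closed convex sets $A,B\subset\R^d$ with $A\cap B\ne\emptyset$, let
\[
\xi_{k+1}=(1-\omega)\xi_k+\omega\,P_B^{\lambda_2}P_A^{\lambda_1}(\xi_k),\quad\forall k\ge0.
\]
If $(\lambda_1,\lambda_2)\ne(2,2)$, then
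\[
\sum_{k\ge0}\norm{\xi_{k+1}-\xi_k}\le C\,d_{A\cap B}(\xi_0),\qquad\norm{\xi_{k+1}-\xi_k}\le\frac{C\,d_{A\cap B}(\xi_0)}{k+1},
\]
with $C$ depending only on $\lambda_1,\lambda_2,\omega$ and $d$. If $\lambda_1=\lambda_2=2$ and $d\ge2$, neither bound holds with a constant independent of the sets.
\end{corollary}
\begin{proof}
Put $L_i=\lambda_i/(2-\lambda_i)$, $f_1=\frac{L_1}2d_A^2$ and $f_2=\frac{L_2}2d_B^2$, with the indicator function in place of $f_i$ when $\lambda_i=2$. Then $2\prox_{f_1}-\Id=P_A^{\lambda_1}$ and $2\prox_{f_2}-\Id=P_B^{\lambda_2}$. So the iteration is~\eqref{eq:DR} with $\alpha=1$, and $A\cap B\subset\Fix T$. The bounds follow from Theorem~\ref{thm:equiv}. The last assertion follows from the proof of Theorem~\ref{thm:two}, whose orbits start within distance $1$ of the point $0\in A\cap B$.
\end{proof}

\paragraph{General Conclusion.} The universal length bound of~\cite{BD} does not depend on the special form of the proximal-gradient step. For stationary methods with at most one nonsmooth term it is equivalent to convergence, and self-contractedness is again the reason. With two nonsmooth terms it always fails in dimension at least two. Our results do not cover variable coefficients or several evaluations of the same function in one iteration. We also do not know whether, for a method that converges in every dimension, the number $N$ in Theorem~\ref{thm:main} can be chosen independently of $d$.

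\end{document}
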